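# Separation of Rooted Partition and Double Cut Inequalities for Hop-Constrained Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes with a root, a set of destinations, $q$ Steiner nodes and a hop limit $L\ge 2$, we ask what determines the difficulty of separating the rooted partition and double cut inequalities: the size of $L$, its prime factorization, or the Steiner nodes. We separate the rooted partition inequalities in time $n^{q+O(L\log L)}$, up to a polynomial factor in the input size. Neither parameter can be left unbounded. Deciding whether a violated inequality exists is NP-complete for each fixed $L$ when $q$ is arbitrary, and for $q=0$ when $L$ is part of the input. Under the Exponential Time Hypothesis, the exponent cannot be $o(L)$. For the double cut inequalities ($L=3$), at points of the natural relaxation of a rooted instance, the problem is polynomial for fixed $q$ and NP-complete in general. The main tool is a proof that a submodular function can be minimized in polynomial time under a congruence constraint with any fixed modulus, prime power or not.

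**Keywords:** survivable network; hop constraint; separation problem; partition inequality; submodular function; congruence constraint

## 1. INTRODUCTION

Let $G=(N,E)$ be an undirected graph with edge weights, $s$ a node called the *root*, $R\subseteq N\setminus\{s\}$ a set of *destinations*, and $L\ge2$ an integer. The *rooted two node-disjoint hop-constrained survivable network design problem* asks for a cheapest subgraph in which each $t\in R$ is joined to $s$ by two node-disjoint paths of at most $L$ edges. The pairs $(s,t)$ are the *demands*, and the nodes outside $R\cup\{s\}$ are the *Steiner nodes*.

Diarrassouba, Kutucu and Mahjoub [8] solve this problem for $L=3$ by Branch-and-Cut. They strengthen the natural formulation with two classes introduced by Huygens et al. [13] for edge-disjoint paths, the rooted partition and the double cut inequalities. Both classes are separated heuristically in [8]. The complexity of exact separation is left open there, for rooted partitions with $L\ge3$ and for double cuts.

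We ask a finer question: which feature of an instance is responsible for the difficulty? A rooted partition inequality with $p+1$ parts has right-hand side $p+\lceil p/L\rceil$, so its strength depends on $p$ modulo $L$. For $L=2$, Huygens et al. [13] use the parity-constrained minimization of Goemans and Ramakrishnan [10]. Nägele, Sudakov and Zenklusen [17] later showed how to minimize a submodular function under a congruence constraint whose modulus is a fixed prime power, and left the other moduli open. Their analysis cannot be extended to those moduli (see [3, 17]). For an arbitrary fixed modulus, there is a randomized approximation scheme for undirected cuts [18], and an algorithm for finding a feasible member of a lattice [16]. We know of no earlier exact polynomial algorithm for modulus 6. One might therefore expect $L=6$ to be harder than $L=7$.

We show that the factorization of $L$ plays no role in polynomial solvability. In the following table, $q$ is the number of Steiner nodes, and $O^*$ hides a polynomial factor in the input size.

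| Class | Algorithm | NP-complete for |
|---|---|---|
| Rooted partitions whose non-root parts are single nodes | $O^*(n^{O(L\log L)})$, any $q$ | $L$ in the input, $q=0$ |
| All rooted partitions | $O^*(n^{q+O(L\log L)})$ | $L$ in the input, $q=0$; each fixed $L$, $q$ arbitrary |
| Double cuts ($L=3$), at points of the natural relaxation | $O^*(3^q)$ | two demands, $q$ arbitrary |

All the hardness results hold at points of the natural relaxation. The first row contains the facets of [8, Theorem 20], which are the target of the rooted partition heuristic of [8]. When $L$ is a prime power, the algorithm in that row follows directly from [17]. The other values of $L$ need the theorem of Section 3, which is our main technical contribution.

Several earlier ideas are used. Partition inequalities whose right-hand side is affine in the number of parts can be separated in polynomial time when there are no Steiner nodes [1, 5]. Locating a cut through a tree packing is an idea of Karger [14], used for multicuts by Thorup [19]. Multiterminal cuts are the classical source of hardness for partition inequalities with Steiner nodes [12]. The related rounded capacity inequalities of vehicle routing are NP-hard to separate [7].

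Section 2 recalls the inequalities. Section 3 treats congruence constraints. Section 4 gives the separation algorithms, Section 5 the hardness results, and Section 6 some concluding remarks. We end this section with notation.

We write $n=|N|$ and assume that $G$ is complete and simple, missing edges being given the value $0$. For disjoint node sets $U,V$, the set of edges between them is $[U,V]$. We put $\delta(U)=[U,N\setminus U]$, and $E(U)$ is the set of edges with both ends in $U$. For a partition $\pi$ of $N$, $\delta(\pi)$ is the set of edges joining different parts. We write $x(F)=\sum_{e\in F}x(e)$, and $A+v$ for $A\cup\{v\}$. An *$L$-$st$-path* is an $st$-path with at most $L$ edges. The points to be separated are rational.

## 2. THE INEQUALITIES

Let $(V_0,\dots,V_{L+1})$ be a partition of $N$ into nonempty sets with $s\in V_0$ and $t\in V_{L+1}$. The edges joining parts $V_i,V_j$ with $|i-j|\ge2$ form an *$L$-$st$-path-cut*. The *natural relaxation* $P(G,L)$ consists of the points $x\in[0,1]^E$ such that, for every $t\in R$,

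$$x(T)\ge2\quad\text{for every $st$-cut or $L$-$st$-path-cut $T$ of $G$,}\tag{2.1}$$

$$x(T)\ge1\quad\text{for every $st$-cut or $L$-$st$-path-cut $T$ of $G-z$, }\ z\ne s,t.\tag{2.2}$$

**Lemma 1.** *Let $x\in[0,1]^E$. Suppose that for each $t\in R$ there are $L$-$st$-paths with nonnegative values summing to $2$, such that each edge $e$ carries at most $x(e)$ and each node other than $s,t$ carries at most $1$. Then $x\in P(G,L)$.*

**Proof.** Each $L$-$st$-path meets every $st$-cut and every $L$-$st$-path-cut of a graph containing it. The paths avoiding a given node $z\neq s,t$ have total value at least $1$. ∎

A partition $\pi=(V_0,\dots,V_p)$ of $N$ is *rooted* if $s\in V_0$ and every other part contains a destination. It gives the *rooted partition inequality*

$$x(\delta(\pi))\ge\left\lceil\frac{(L+1)p}{L}\right\rceil=p+\left\lceil\frac pL\right\rceil .\tag{2.3}$$

We allow $p=1$, which gives the $st$-cut inequalities. Summing the cut inequalities of the parts gives $x(\delta(\pi))\ge p+1$. So a point of $P(G,L)$ satisfies (2.3) whenever $p\le L$, as noted in [8]. We call $\pi$ and its inequality *elementary* if $V_1,\dots,V_p$ are single nodes.

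Now let $L=3$. A *double cut* is a partition $(V_0^1,V_0^2,V_1,V_2,V_3,V_4)$ of $N$, where $V_0^2$ may be empty, with two properties:

1. $(V_0^1,V_0^2\cup V_1,V_2,V_3,V_4)$ induces a 3-$st$-path-cut $T$ for some $t\in R$;
2. $V_1$ contains a destination.

This is the rooted case of the definition in [8, 13]. Put $V_0=V_0^1\cup V_0^2$ and $O=[V_0^2\cup V_1\cup V_4,V_2]$. For $F\subseteq O$ of odd cardinality, the *double cut inequality* can be written

$$x(\delta(V_0,V_1,V_2\cup V_3\cup V_4))+x([V_2,V_4])-x(F)\ge3-\left\lfloor\frac{|F|}2\right\rfloor .\tag{2.4}$$

Its coefficients are $0$ or $1$. Let $\Lambda(x)$ be its left-hand side minus its right-hand side. Comparing coefficients gives

$$2\Lambda(x)=x(T)+x(\delta(V_0))+x(\delta(V_1))-7+x(O\setminus F)+\sum_{e\in F}(1-x(e)).\tag{2.5}$$

On $P(G,3)$, each of the first three terms is at least $2$.

## 3. SUBMODULAR MINIMIZATION UNDER A CONGRUENCE CONSTRAINT

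In this section, $\Gamma$ is a cyclic group of order $m$. Each element $v$ of a finite ground set has a *weight* $\omega(v)\in\Gamma$, and $\omega(S)$ denotes the total weight of a set $S$.

### 3.1. Preorders and Closures

A *class* of a preorder $\preceq$ is a maximal set of mutually related elements. The *principal down-set* of $v$ is $\{u:u\preceq v\}$. The first part of the next lemma is a standard zero-sum argument, used for lattices in [16].

**Lemma 2.** *Consider a preorder on a finite weighted set $K$.*

1. *Some union of at most $m-1$ principal down-sets has weight $\omega(K)$.*
2. *If the weights of all principal down-sets lie in a subgroup $H$, then so do the weights of all classes, and hence so does $\omega(K)$.*

**Proof.** Take an inclusionwise minimal down-set of weight $\omega(K)$. Among any $m$ elements of $\Gamma$, some nonempty subfamily sums to zero. So if this down-set had $m$ maximal classes, we could delete some of them without changing its weight. This proves 1. Statement 2 follows by induction, starting with the minimal classes. ∎

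Let $\sigma$ be a supermodular function on the subsets of a finite set $W$. For $A\subseteq W$, the maximizers of $\sigma$ among the supersets of $A$ are closed under intersection. Denote the smallest one by $\mathrm{cl}(A)$. Then

$$A\subseteq\mathrm{cl}(B)\ \Longrightarrow\ \mathrm{cl}(A)\subseteq\mathrm{cl}(B).\tag{3.1}$$

Indeed, $\sigma(\mathrm{cl}(A)\cup\mathrm{cl}(B))\le\sigma(\mathrm{cl}(B))$. By supermodularity, $\mathrm{cl}(A)\cap\mathrm{cl}(B)$ is then a maximizer among the supersets of $A$.

The next lemma finds one element that works for all the sets containing it.

**Lemma 3.** *Let $\kappa$ be submodular on the subsets of $K$, and let $H$ be a subgroup with $\omega(K)\notin H$. Then there is $y\in K$ with the following property. For every $Z\subseteq K$ containing $y$, some $Y\subseteq K$ satisfies*

$$\kappa(Y)\le\kappa(Z)\quad\text{and}\quad\omega(Y\cap Z)\notin H .$$

**Proof.** For real $\lambda$, let $\mathcal F_\lambda=\{Y\subseteq K:\kappa(Y)\le\lambda\}$. Partition $K$ into *$\lambda$-atoms*, two elements being in the same atom when they belong to the same members of $\mathcal F_\lambda$. For very negative $\lambda$, the only atom is $K$. As $\lambda$ increases, the partition is refined finitely many times. When an atom of weight outside $H$ splits, one of its pieces has weight outside $H$. Hence there is $y$ whose $\lambda$-atom has weight outside $H$ for every $\lambda$.

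Let $y\in Z\subseteq K$, put $\lambda=\kappa(Z)$, and define $\omega'(Y)=\omega(Y\cap Z)$. Suppose that $\omega'(Y)\in H$ for all $Y\in\mathcal F_\lambda$. In particular, $\omega'(K)=\omega'(Z)\in H$.

Fix $z\in K$, and let $N_z$ be the union of the members of $\mathcal F_\lambda$ that avoid $z$. For $u\in N_z$, let $S_u$ be the smallest minimizer of $\kappa$ among the sets containing $u$ and avoiding $z$. Then $S_u\in\mathcal F_\lambda$ and $S_u\subseteq N_z$. By (3.1), applied to $-\kappa$ on $K\setminus\{z\}$, the sets $S_u$ are the principal down-sets of a preorder on $N_z$. Lemma 2 gives $\omega'(N_z)\in H$, and therefore $\omega'(K\setminus N_z)\in H$.

Write $u\sqsubseteq z$ if every member of $\mathcal F_\lambda$ containing $u$ contains $z$. This is a preorder on $K$. Its principal down-sets are the sets $K\setminus N_z$, and its classes are the $\lambda$-atoms. By Lemma 2, $\omega'$ maps every $\lambda$-atom into $H$. But $Z\in\mathcal F_\lambda$, so the $\lambda$-atom of $y$ lies in $Z$, and $\omega'$ agrees with $\omega$ on it. This contradicts the choice of $y$. ∎

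### 3.2. The Structure Theorem

**Theorem 4.** *There is a computable function $d(m)=O(m\log m)$ with the following property. Let $\sigma$ be supermodular on the subsets of $W$, with $\sigma(W)=0$. Suppose that*

$$\sigma(S)<0\quad\text{for every }S\subsetneq W\text{ with }\omega(S)=\omega(W).\tag{3.2}$$

*Then there is $A\subseteq W$ with $|A|\le d(m)$ such that $\sigma(S)<0$ whenever $A\subseteq S\subsetneq W$.*

**Proof.** The conclusion says that $\mathrm{cl}(A)=W$. We use induction on $m$. For $m=1$, take $A=\emptyset$ and $d(1)=0$. Let $m\ge2$, and let $r\le\log_2m$ be the number of maximal subgroups of $\Gamma$. Put

$$M=2(m-1)r,\qquad \ell=\lceil m\ln((M+1)(M+m))\rceil,\qquad d(m)=2M+\ell+\max_{m'\mid m,\ m'<m}d(m').$$

The argument of $d$ is at least halved in each step of this recursion, so $d(m)=O(m\log m)$.

Let $\mu(A)=\sigma(\mathrm{cl}(A))$. This number is nonnegative, and $\sigma(S)\le\mu(A)$ for all $S\supseteq A$. By (3.1), the relation $u\in\mathrm{cl}(A+v)$ is a preorder on $W\setminus\mathrm{cl}(A)$, and the principal down-set of $v$ is $\mathrm{cl}(A+v)\setminus\mathrm{cl}(A)$. We call its classes the *$A$-classes*. If $A\subseteq A'$, then (3.1) shows that $\mathrm{cl}(A')\setminus\mathrm{cl}(A)$ and all the $A'$-classes are unions of $A$-classes. Adding one set at a time, supermodularity gives

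$$\sigma\Big(\m{cl}(A)\cup\bigcup_{j=1}^h\mathrm{cl}(A+v_j)\Big)\ \ge\ \mu(A)-\sum_{j=1}^h\big(\mu(A)-\mu(A+v_j)\big)\ \ge\ (1-h)\mu(A).\tag{3.3}$$

We distinguish two cases.

**Case 1.** *For some $A$ with $|A|\le2M+\ell$, the weights of all $A$-classes lie in one maximal subgroup $H$.*

Take the $A$-classes as a new ground set, with weights in $H$. Give a family of classes the value of $\sigma$ on their union together with $\mathrm{cl}(A)$. This function is supermodular and satisfies the hypotheses of the theorem. By induction, there are at most $d(|H|)$ classes such that every proper subfamily containing them has negative value.

Add one element of each of these classes to $A$, obtaining $A'$. The set $\mathrm{cl}(A')$ is the union of $\mathrm{cl}(A)$ and a family of $A$-classes containing the selected ones. Its value is nonnegative, so $\mathrm{cl}(A')=W$. Moreover, $|A'|\le d(m)$.

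**Case 2.** *For every $A$ with $|A|\le2M+\ell$ and every maximal subgroup $H$, some $A$-class has weight outside $H$.*

In particular, $\mathrm{cl}(A)\ne W$ for all these sets $A$. We shall construct proper subsets of $W$ with nonnegative value and with every weight in $\Gamma$. This contradicts (3.2).

*Step 1. A set $C$ for which $\mu(C)$ is very small.*

For any $A$, Lemma 2 gives $v_1,\dots,v_h$ with $h\le m-1$ such that the set on the left of (3.3) has weight $\omega(W)$. By (3.2), its value is at most $0$. So either $\mu(A)=0$, or $\mu(A+v_j)\le(1-1/m)\mu(A)$ for some $j$.

Start with a set minimizing $\mu$ among the sets of size at most $M$, and apply this observation up to $\ell$ times. We obtain a set $C$ with $|C|\le M+\ell$. With $\eta=\mu(C)$ and $b=(M+m)\eta$, we have

$$\mu(B)\ge(M+1)b\quad\text{for all }B\subseteq W\text{ with }|B|\le M.\tag{3.4}$$

*Step 2. An antichain of $C$-classes.*

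Say that a family of $C$-classes *covers* the classes lying below or equal to one of its members. A family of at most $M$ classes cannot cover all the classes of weight outside a given maximal subgroup $H$. To see this, let $B$ consist of one element from each member. Some $(C\cup B)$-class has weight outside $H$. It contains a $C$-class of weight outside $H$, which is disjoint from $\mathrm{cl}(C\cup B)$ and hence is not covered.

We now select $2(m-1)$ classes for each maximal subgroup, in $r$ rounds. Suppose that $r'$ subgroups remain. Let $\mathcal Y$ be the family of classes that are not covered by the earlier selections and have weight outside some remaining subgroup. By the previous paragraph, $\mathcal Y$ has more than $2(m-1)r'$ maximal members. So $2(m-1)$ of them have weights outside the same remaining subgroup, and we select them for that subgroup.

Classes selected later belong to $\mathcal Y$, so they do not lie above these. They are not covered, so they do not lie below these either. We obtain pairwise incomparable classes $Q_1,\dots,Q_M$ and maximal subgroups $H_1,\dots,H_M$ with $\omega(Q_i)\notin H_i$. Each maximal subgroup occurs $2(m-1)$ times.

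*Step 3. Disjoint sets that can be removed at small cost.*

Choose $v_i\in Q_i$, and put

$$D_i=\mathrm{cl}(C+v_i),\qquad U=\bigcup_iD_i,\qquad B_i=D_i\setminus\Big(Q_i\cup\bigcup_{j\ne i}D_j\Big).$$

Apply Lemma 2 to the preorder restricted to $B_i$. It gives a union $Z_i$ of at most $m-1$ sets $\mathrm{cl}(C+z)$, $z\in B_i$, such that $\omega(Z_i\cap B_i)=\omega(B_i)$. The elements of $B_i$ lie strictly below $Q_i$, so $Z_i\subseteq D_i\setminus Q_i$. Let

$$U_i=Z_i\cup\bigcup_{j\ne i}D_j,\qquad K_i=U\setminus U_i=Q_i\cup(B_i\setminus Z_i).$$

The sets $K_i$ are pairwise disjoint, and $\omega(K_i)=\omega(Q_i)\notin H_i$. Each $U_i$ contains $C$, since $M\ge2$. By (3.3),

$$\eta-\sigma(U)\le b,\qquad\eta-\sigma(U_i)\le b.\tag{3.5}$$

*Step 4. Two choices inside each $K_i$.*

The function $\kappa_i(Y)=\eta-\sigma(U_i\cup Y)$ is submodular on the subsets of $K_i$. Let $y_i\in K_i$ be the element given by Lemma 3 for $\kappa_i$ and $H_i$. Put

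$$X^*=\mathrm{cl}(\{y_1,\dots,y_M\}),\qquad X=X^*\cap U.$$

Then $X\ne W$, because $X^*\ne W$. As $X^*\cup U$ contains $C$, (3.4) and (3.5) give

$$\sigma(X)\ge\sigma(X^*)+\sigma(U)-\eta\ge Mb.\tag{3.6}$$

For $Y\subseteq K_i$, let

$$\gamma_i(Y)=\sigma(X\cap(U_i\cup Y))-\sigma(X),\qquad g_i=\gamma_i(\emptyset).$$

Thus $\gamma_i(Y)$ is the gain from deleting the elements of $K_i\setminus Y$ from $X$. Supermodularity for $X$ and $U_i\cup Y$, whose union contains $C$, gives

$$\gamma_i(Y)\ge-\kappa_i(Y),\qquad\text{and in particular}\quad g_i\ge-b.\tag{3.7}$$

Supermodularity for $X$ and $U_i$ gives

$$\kappa_i(X\cap K_i)=\eta-\sigma(U_i\cup X)\le\eta-\sigma(U_i)+g_i\le b+g_i .$$

Since $y_i\in X\cap K_i$, Lemma 3 and (3.7) provide $Y_i\subseteq K_i$ with

$$\omega(X\cap Y_i)\notin H_i,\qquad\gamma_i(Y_i)\ge-b-g_i.\tag{3.8}$$

*Step 5. Half of the sets $K_i$ pay for the other half.*

For each maximal subgroup, divide its $2(m-1)$ indices into pairs $(i,i')$ with $g_i\le g_{i'}$. Let $I$ be the set of first members of all the pairs. For $J\subseteq I$, put

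$$S_J=\Big(X\setminus\bigcup_{i=1}^MK_i\Big)\cup\bigcup_{i\in J}(X\cap Y_i).$$

When disjoint sets are deleted from $X$, supermodularity implies that the total gain is at least the sum of the separate gains. A pair $(i,i')$ contributes $g_i+g_{i'}\ge-2b$ if $i\notin J$. It contributes $\gamma_i(Y_i)+g_{i'}\ge-b$ if $i\in J$. There are $M/2$ pairs, so (3.6) yields $\sigma(S_J)\ge0$ for every $J$.

It remains to show that the subset sums of the elements $\omega(X\cap Y_i)$, $i\in I$, fill $\Gamma$. By (3.8), at least $m-1$ of these elements lie outside any given proper subgroup. Start with $\Sigma=\{0\}$. While $\Sigma\ne\Gamma$, take an unused element $g$ outside the proper subgroup $\{h:\Sigma+h=\Sigma\}$, and replace $\Sigma$ by the strictly larger set $\Sigma\cup(\Sigma+g)$. At most $m-2$ elements have been used before any such step, so $g$ exists.

Hence $\omega(S_J)=\omega(W)$ for some $J$. Since $S_J\subseteq X\ne W$, this contradicts (3.2). Case 2 is therefore impossible. ∎

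The algorithm in the next corollary is the enumeration of [17], run to depth $d(m)$. We use the fact that a submodular function given by a value oracle can be minimized in polynomial time [11].

**Corollary 5.** *Let $f$ be an integer-valued submodular function on the subsets of an $n$-element set $\Omega$, with weights in $\mathbb Z_m$, $m\ge2$, and let $\rho\in\mathbb Z_m$. With $n^{O(m\log m)}$ submodular minimizations, one can minimize $f(S)$ subject to $\omega(S)=\rho$, or find that no such set exists.*

**Proof.** Let $f'(S)=(n+1)f(S)+|S|$. Suppose that sets of weight $\rho$ exist, and let $W$ minimize $f'$ among them. Then $W$ also minimizes $f$ among them. Sets of different sizes have different values of $f'$. So every proper subset or proper superset of $W$ of weight $\rho$ has a strictly larger value.

Apply Theorem 4 to $f'(W)-f'(S)$ for $S\subseteq W$, and to $f'(W)-f'(\Omega\setminus S)$ for $S\subseteq\Omega\setminus W$. We obtain $A\subseteq W$ and $B\subseteq\Omega\setminus W$, each of size at most $d(m)$. The set $W$ is the unique minimizer of $f'$ between $A$ and $W$, and also between $W$ and $\Omega\setminus B$. Thus, if $A\subseteq S\subseteq\Omega\setminus B$ and $S\ne W$,

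$$f'(S)\ge f'(S\cap W)+f'(S\cup W)-f'(W)>f'(W).$$

It therefore suffices to minimize $f'$ between $A$ and $\Omega\setminus B$ for all disjoint $A,B$ of size at most $d(m)$, and to keep the best minimizer of weight $\rho$. ∎

## 4. SEPARATION ALGORITHMS

### 4.1. Rooted Partition Inequalities

Let $x\ge0$, and put $a=(L+1)/L$. For a tree $\tau$ on the node set $N$ and a set $S$ of its edges, let $\pi_S$ be the partition into the components of $\tau-S$. It has $|S|+1$ parts.

**Lemma 6.** *Given $\tau$ and a set $E'$ of its edges, one can minimize $x(\delta(\pi_S))-\lceil a|S|\rceil$ over $S\subseteq E'$ in time $O^*(n^{O(L\log L)})$.*

**Proof.** An edge $uv$ belongs to $\delta(\pi_S)$ exactly when $S$ meets the $uv$-path of $\tau$. Hence $x(\delta(\pi_S))-a|S|$ is submodular in $S$. The number $\lceil a|S|\rceil-a|S|$ depends only on $|S|$ modulo $L$. After clearing denominators, apply Corollary 5 with $m=L$ and unit weights, once for each residue. ∎

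**Theorem 7.** *For any $x\ge0$ and any number of Steiner nodes, a most violated elementary rooted partition inequality, if one is violated, can be found in time $O^*(n^{O(L\log L)})$.*

**Proof.** Apply Lemma 6 to the star with center $s$ and $E'=\{st:t\in R\}$. The nonempty sets $S$ give exactly the elementary partitions, and $S=\emptyset$ has objective value $0$. ∎

For arbitrary partitions, we show that polynomially many trees suffice.

**Theorem 8.** *For any $x\ge0$, the separation problem for the rooted partition inequalities (2.3) can be solved in time $O^*(n^{q+O(L\log L)})$, where $q$ is the number of Steiner nodes.*

**Proof.** Suppose first that $q=0$, so that every partition is rooted. We use the algorithmic form of the Tutte–Nash-Williams theorem [2, 5, 9]. Given $y\ge0$, it finds in polynomial time either a partition $\pi$ with $y(\delta(\pi))<|\pi|-1$, or a convex combination of incidence vectors of spanning trees that is at most $y$.

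Take $y=x/a$. In the first case, $\pi$ violates (2.3) and we stop. In the second case, suppose that some partition $\pi$ with $p+1$ parts violates (2.3). Then

$$y(\delta(\pi))<\frac{\lceil ap\rceil}{a}<p+1 .$$

So one of the trees, say $\tau$, has at most $p$ edges in $\delta(\pi)$. Let $S$ be the set of these edges. The partition $\pi_S$ refines $\pi$ and has at most $p+1$ parts, so $\pi_S=\pi$. Thus applying Lemma 6 to each tree in the combination, with $E'$ its whole edge set, finds a violated inequality whenever there is one.

For general $q$, enumerate the at most $n^q$ maps from the Steiner nodes to $R\cup\{s\}$. For each map, merge every Steiner node with its image and run the above algorithm on the contracted graph. Every partition of a contracted graph gives a rooted partition of $G$ with the same value and number of parts. Conversely, every rooted partition arises in this way, since each of its parts meets $R\cup\{s\}$. ∎

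### 4.2. Double Cut Inequalities

**Theorem 9.** *For a rooted instance with $q$ Steiner nodes and $x\in P(G,3)$, the separation problem for the double cut inequalities (2.4) can be solved in time $O^*(3^q)$.*

**Proof.** Consider a violated inequality. Its right-hand side is positive, so $|F|\le5$. By (2.5), $x(\delta(V_0))<3$ and $x(\delta(V_1))<3$.

Enumerate the destination $t\in V_4$ and a destination $t'\in V_1$. For each Steiner node, enumerate whether it lies in $V_0$, in $V_1$ or in neither, and merge it with $s$, $t'$ or $t$ accordingly. Every cut of the contracted graph separates $s$ from a destination, so it has value at least $2$. The cuts of value at most $3/2$ times a positive minimum can be listed in polynomial time [15]. This leaves polynomially many candidates for $(V_0,V_1)$.

Now move all nodes of $V_0\setminus\{s\}$ to $V_0^2$. Also move to $V_3$ all nodes of $V_2\cup V_4$ other than $t$ and the ends of the edges of $F$. The result is a double cut for which $F\subseteq O$ still holds, and the left-hand side of (2.4) has not increased. We may therefore assume that $V_0^1=\{s\}$ and $|V_2\cup V_4|\le11$. For each candidate $(V_0,V_1)$, all the remaining choices can then be checked in polynomial time. ∎

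For $L=3$, inequalities (2.1) and (2.2) can be separated in polynomial time [8, Theorems 21 and 22]. The equivalence of separation and optimization [11] gives the following.

**Corollary 10.** *One can optimize in polynomial time over $P(G,3)$ strengthened by all elementary rooted partition inequalities. For rooted instances with a bounded number of Steiner nodes, the same holds when all rooted partition and double cut inequalities are added.*

## 5. HARDNESS OF SEPARATION

The decision problems in this section are clearly in NP.

### 5.1. Unbounded Hop Limit

We reduce from the $k$-clique problem. It is NP-complete, and under the Exponential Time Hypothesis (ETH) it has no algorithm running in time $g(k)\nu^{o(k)}$ on graphs with $\nu$ nodes, for any computable $g$ [4].

**Theorem 11.** *When $L$ is part of the input, it is NP-complete to decide whether a point of $P(G,L)$ violates a rooted partition inequality, even if there are no Steiner nodes. Under ETH, the problem cannot be solved in time $O^*(g(L)\,n^{o(L)})$ for any computable $g$. Both statements also hold for the elementary inequalities.*

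**Proof.** Let $G'$ be a graph with $\nu$ nodes, and let $3\le k\le\nu$. We may assume that all its degrees are at least $k-1$. Put

$$L=k+1,\qquad\varepsilon=\frac1{2L\nu},\qquad\theta=\frac{k-1}2-\frac1k,\qquad\alpha_v=\varepsilon(\deg(v)-\theta).$$

Then $0\le\alpha_v\le\varepsilon\deg(v)\le1/(2L)$.

For each node $v$ of $G'$, create a path $P_v$ on $k$ destinations, with ends $a_v$ and $b_v$. These nodes and $s$ form $N$. Give the edges of each $P_v$ the value $1$, and put

$$x(sb_v)=1,\qquad x(sa_v)=1-\alpha_v,\qquad x(a_ua_v)=\varepsilon\quad\text{for each edge $uv$ of }G'.$$

All other edges have value $0$.

To reach a destination in $P_v$, send one unit along $sb_v$ and then along $P_v$. Send $1-\alpha_v$ along $sa_v$ and then along $P_v$. Finally, for each neighbor $u$ of $v$, send $\alpha_v/\deg(v)\le\varepsilon$ along $(s,a_u,a_v)$ and then along $P_v$. These paths have at most $k+1$ edges, and Lemma 1 gives $x\in P(G,L)$.

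We first show that elementary partitions suffice. If a nonempty set $U\subseteq R$ meets $j$ of the paths, then

$$x(E(U))\le|U|-j+\varepsilon\binom j2\le|U|-1.$$

So splitting the parts $V_1,\dots,V_p$ into single nodes does not increase $x(\delta(\pi))-p$, and it does not decrease $\lceil p/L\rceil$. A violation of (2.3) is therefore preserved.

Let $\pi$ be elementary, and let $W=N\setminus V_0$. Suppose that $W$ meets $j$ of the paths. Put $J=\{v:a_v\in W\}$, so that $|J|\le j$, and let $e(J)$ be the number of edges of $G'$ inside $J$. If $W$ meets $P_v$, then at least $|W\cap P_v|+1$ edges of the cycle formed by $s$ and $P_v$ have an end in $W$. Hence

$$x(\delta(\pi))\ge|W|+j-\sum_{v\in J}\alpha_v+\varepsilon\Big(\sum_{v\in J}\deg(v)-e(J)\Big)=|W|+j-\varepsilon\big(e(J)-\theta|J|\big).\tag{5.1}$$

Equality holds if $W$ is a union of whole paths. Also, $\lceil|W|/L\rceil\le\lceil kj/L\rceil=j-\lfloor j/L\rfloor$. A violation thus requires

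$$\varepsilon\big(e(J)-\theta|J|\big)>\lfloor|J|/L\rfloor .$$

The left-hand side is at most $|J|/(4L)$, which rules out $|J|\ge L$. So $|J|\le k$ and $e(J)>\theta|J|$. It follows that $(|J|-1)/2>\theta$, whence $|J|=k$. Then $e(J)>\binom k2-1$, and $J$ is a $k$-clique.

Conversely, let $J$ be a $k$-clique, and let $W$ be the union of its paths. Then $p=k^2$, and the right-hand side of (2.3) is $k^2+k$. By (5.1), the left-hand side is $k^2+k-\varepsilon$.

Since $n=k\nu+1\le\nu^2+1$ and $L=k+1$, both statements follow. ∎

Under ETH, the dependence of the exponent on $L$ in Theorems 7 and 8 is therefore optimal up to a factor $O(\log L)$.

### 5.2. Unbounded Number of Steiner Nodes

In the *3-terminal cut problem*, we are given an unweighted graph $G'$, three of its nodes and an integer $k$. The question is whether deleting at most $k$ edges can disconnect the three nodes from each other. This problem is NP-complete [6], and we may assume that the three nodes are pairwise nonadjacent.

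**Theorem 12.** *For each fixed $L\ge2$, it is NP-complete to decide whether a point of $P(G,L)$ violates a rooted partition inequality, even if there are only $L+1$ destinations.*

**Proof.** Let $R=\{t_1,\dots,t_{L+1}\}$, and identify $t_1,t_2,t_3$ with the three given nodes of $G'$. The other nodes of $G'$ are Steiner nodes. Put $x(e)=2/(L+1)$ on the edges inside $R\cup\{s\}$, put $x(e)=1/(k+1)$ on the edges of $G'$, and put $x(e)=0$ elsewhere. For each $t\in R$, there are $L+1$ node-disjoint $st$-paths of length at most $2$ inside $R\cup\{s\}$. So $x\in P(G,L)$ by Lemma 1.

A violated inequality must have $p=L+1$, and then its right-hand side is $L+3$. In such a partition, the $L+2$ nodes of $R\cup\{s\}$ lie in different parts, and the edges between them contribute exactly $L+2$. The inequality is thus violated exactly when at most $k$ edges of $G'$ join different parts. Such a partition exists if and only if the 3-terminal cut instance has a solution. ∎

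The number $L+1$ cannot be lowered, since (2.3) holds on $P(G,L)$ for $p\le L$. The theorem includes $L=2$. Unless P = NP, the polynomial result for $L=2$ quoted in [8] from [13] must therefore be read as concerning a restricted family of partitions, such as the elementary ones.

**Theorem 13.** *It is NP-complete to decide whether a point of $P(G,3)$ violates a double cut inequality, even for a rooted instance with two demands.*

**Proof.** Let $R=\{t_1,t_2\}$, identify $s,t_1,t_2$ with the three given nodes of $G'$, and add two further Steiner nodes $u,w$. Define $x^0$ by

$$x^0(su)=x^0(ut_1)=x^0(uw)=x^0(wt_2)=1,\qquad x^0(st_1)=x^0(st_2)=x^0(t_1t_2)=\tfrac12,$$

with value $0$ elsewhere. For each demand, give the value $1/2$ to its two paths in the triangle $st_1t_2$. Give the value $1$ to $(s,u,t_1)$ for the first demand, and to $(s,u,w,t_2)$ for the second. Lemma 1 shows that $x^0\in P(G,3)$. Obtain $x$ from $x^0$ by giving the edges of $G'$ the value $1/(2k+1)$. Then $x\in P(G,3)$ as well.

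Suppose that the nodes of $G'$ have a partition $(A_0,A_1,A_2)$ with $s\in A_0$, $t_1\in A_1$, $t_2\in A_2$ and at most $k$ crossing edges. Take

$$V_0^1=A_0,\quad V_0^2=\emptyset,\quad V_1=A_1,\quad V_2=\{u\},\quad V_3=(A_2\setminus\{t_2\})+w,\quad V_4=\{t_2\},$$

and $F=\{t_1u\}$. The left-hand side of (2.4) is at most $5/2+k/(2k+1)<3$, so the inequality is violated.

Suppose now that every 3-terminal cut has at least $k+1$ edges, and consider any double cut inequality. If $F$ contains an edge $e$ of $G'$, then $x^0(e)=0$, and (2.5) gives $\Lambda(x)\ge\Lambda(x^0)\ge0$.

Otherwise, note that $s,t_1,t_2$ lie in different parts of $(V_0,V_1,V_2\cup V_3\cup V_4)$. So at least $k+1$ edges of $G'$ have coefficient $1$. By (2.5), $\Lambda(x^0)\ge-1/2$, and hence

$$\Lambda(x)\ge-\frac12+\frac{k+1}{2k+1}>0 .$$

Thus no double cut inequality is violated. ∎

## 6. CONCLUSION

We have shown that the rooted partition inequalities can be separated in polynomial time when the hop limit and the number of Steiner nodes are both bounded. Unless P = NP, neither bound can be dropped. For the elementary inequalities, a bound on the hop limit is enough. For double cuts at points of the natural relaxation of a rooted instance, the Steiner nodes are the only source of hardness.

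Corollary 5 also applies to other rounded inequalities. For example, the capacity inequalities $x(\delta(W))\ge2\lceil c(W)/Q\rceil$ of vehicle routing, with integer customer demands $c$, can be separated in polynomial time for every fixed integer capacity $Q$. It suffices to minimize $x(\delta(W))-2c(W)/Q$ for each residue of $c(W)$ modulo $Q$.

Two questions remain open. We do not know whether the factor $\log m$ in Theorem 4 is necessary, or whether $n^q$ in Theorem 8 can be replaced by a function of $q$ alone. We have also not tested the algorithms computationally. For $L=3$, depth two suffices in the enumeration [17], and it would be useful to compare the resulting exact routine with the heuristic of [8].
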